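# Which Solution of a Monotone Variational Inequality Can an Iterative Method Select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly convergent methods for variational inequalities usually converge to a particular solution, such as the one of least norm. We determine which selections are possible for deterministic methods, monotone Lipschitz operators and bounded closed convex feasible sets in a real Hilbert space. Consider a rule that chooses a point of the solution set and is continuous for the Hausdorff distance. We prove that four properties are equivalent: the evaluation points of some method always converge weakly to the chosen point; the rule satisfies Nash's independence of irrelevant alternatives; the chosen point solves an upper-level variational inequality with a strictly pseudomonotone set-valued operator of type $(S)_+$; and the inertial self-adaptive viscosity subgradient extragradient algorithm, with a suitable and possibly discontinuous viscosity map, converges strongly to it. For separable spaces and operator values of finite precision, we also characterize all attainable selections, including discontinuous and set-valued ones.

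## 1. Introduction

Throughout, $H$ is a real Hilbert space, $S\subset H$ is nonempty, closed and convex, and $f\colon H\to H$ is monotone and Lipschitz continuous. We consider the problem

$$\text{find } u\in S \text{ such that } \langle f(u),y-u\rangle\ge 0\quad \forall y\in S, \tag{1}$$

and write $\mathrm{Sol}(S,f)$ for its solution set.

The classical method for (1) is Korpelevich's extragradient iteration [1],

$$x^k=P_S(u^k-\gamma f(u^k)),\qquad u^{k+1}=P_S(u^k-\gamma f(x^k)). \tag{2}$$

Censor et al. [2] replaced the second projection by a projection onto a half-space, and Dong et al. [3] added an adaptive step length. These methods converge weakly. To obtain strong convergence, Wu et al. [4] combined the step of [3] with inertia and with a Mann-type or viscosity term. Their two algorithms aim at the solutions

$$u=P_{\mathrm{Sol}(S,f)}(0)\qquad\text{and}\qquad u=P_{\mathrm{Sol}(S,f)}\,g(u), \tag{3}$$

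where $g$ is a contraction.

The points in (3) depend on the problem only through its solution set. Thus each algorithm implements a rule that chooses a point from a convex set. The same is true of Halpern's iteration [5], viscosity and hybrid steepest descent methods [6–9], and outer approximation methods [10, 11]. These works start from an algorithm and identify its rule. We ask the converse question: *which rules can be implemented by any iterative method, and can another mechanism select solutions that a viscosity term cannot?*

The known failures of strong convergence, from [12, 13] to the recent examples [14, 15], concern particular algorithms. Zhang et al. [16] show that zero-respecting first-order methods cannot approximate the optimal value of simple bilevel problems within a uniform number of steps, which leaves convergence in the limit possible. We know of no earlier description of the rules that can be implemented.

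We answer the question for deterministic methods and bounded feasible sets.

Theorem 1 treats rules that are continuous for the Hausdorff distance. A method may use exact values of $f$, unlimited memory and arbitrary computations. If its evaluation points always converge weakly to the chosen solution, then that solution solves an upper-level variational inequality. Moreover, the viscosity algorithm of [4], with minor changes and a suitable map $g$, converges *strongly to the same point*. The map $g$ need not be a contraction, or even continuous. The weak-to-strong principle of [11] is different: it applies to Fejér monotone methods and replaces their limit by a projection of the initial point.

Theorem 2 drops the continuity assumption and allows set-valued requirements, such as "any solution of least $\ell^1$ norm." It characterizes the attainable requirements when $H$ is separable and $f$ is evaluated with positive tolerances chosen by the method.

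The central condition is Nash's independence of irrelevant alternatives [17]. The closest representation theorem we know is that of Peters and Wakker [18], who show that continuous Pareto optimal planar choice functions with this property maximize a function. The connection between revealed preference and pseudomonotonicity is also known; see [19]. Our proofs use the resisting oracle idea of Nemirovsky and Yudin [20], and Theorem 2 adapts the locking sequences of Blum and Blum [21].

Section 2 fixes the terminology. Section 3 contains the algorithms, the two theorems and their consequences.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $\to$ for strong convergence, $B$ for the closed unit ball and $[x,y]$ for a segment. Let $\mathcal K$ be the family of nonempty bounded closed convex subsets of $H$, with the Hausdorff distance $d_H$. Its members are weakly compact. Put $\mathcal K(S)=\{K\in\mathcal K:K\subset S\}$. The notation $K_n\downarrow K$ means that the sets $K_n$ decrease and have intersection $K$.

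**Definition 1.** A *rule* is a map $s$ on $\mathcal K$, or on $\mathcal K(S)$, with $s(K)\in K$. It is

(i) *stable* if $d_H(K_n,K)\to0$ implies $s(K_n)\to s(K)$;

(ii) *consistent* if $s(K)\in K'\subset K$ implies $s(K')=s(K)$;

(iii) *continuous from above* if $K_n\downarrow K$ implies $s(K_n)\to s(K)$.

Consistency is Nash's axiom. The rules in (3) are consistent. They are also stable: if $g$ is a $\rho$-contraction, $x=P_Kg(x)$ and $x'=P_{K'}g(x')$, then the projection inequalities give

$$(1-\rho)\|x-x'\|^2\le(\|x-g(x)\|+\|x'-g(x')\|)\,d_H(K,K').$$

Given a rule, write $x\succeq y$ when $s([x,y])=x$. Clearly

$$x\succeq y\ \text{ and }\ y\succeq x\quad\Longrightarrow\quad x=y. \tag{4}$$

If $s$ is stable, the relation $\succeq$ is norm closed. If $s$ is consistent and $x\in K$, then (4) gives

$$x=s(K)\quad\Longleftrightarrow\quad x\succeq y\ \ \forall y\in K. \tag{5}$$

**Definition 2.** A *method* on $S\in\mathcal K$ consists of a point $q^0$ and arbitrary maps $Q_k\colon H^k\to H$. Applied to $f$, it generates the *evaluation points*

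$$q^k=Q_k\big(f(q^0),\dots,f(q^{k-1})\big).$$

It *selects $s$ weakly* if $q^k\rightharpoonup s(\mathrm{Sol}(S,f))$ for every monotone Lipschitz operator $f$.

The maps $Q_k$ may depend on $S$ and $s$ in any way. Projections, inertia, line searches and restarts are therefore allowed.

**Definition 3.** An operator $G\colon H\rightrightarrows H$ is

(i) *strictly pseudomonotone* if, for $x\ne y$, $\xi\in G(x)$ and $\xi'\in G(y)$, the inequality $\langle\xi,y-x\rangle\ge0$ implies $\langle\xi',y-x\rangle>0$;

(ii) *of type $(S)_+$* (Browder [22]) if $x_k\rightharpoonup x$, $\xi_k\in G(x_k)$ and $\limsup_k\langle\xi_k,x_k-x\rangle\le0$ imply $x_k\to x$.

**Lemma 1** (see [23]). *Let $S\in\mathcal K$ and let $f$ be monotone and Lipschitz continuous. Then $\mathrm{Sol}(S,f)\in\mathcal K$. A point $u\in S$ solves (1) if and only if $\langle f(y),y-u\rangle\ge0$ for all $y\in S$.*

Let $\omega(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-1/2$ for $t\ge1$. For a nonempty closed convex set $C$, put $D_C=\omega(\operatorname{dist}(\cdot,C))$. This function is convex and vanishes exactly on $C$. Its gradient $P_B\circ(I-P_C)$ is $1$-Lipschitz and has norm at most $1$.

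## 3. Main Results

We assume from now on:

(C1) $S$ is nonempty, bounded, closed and convex;

(C2) $f$ is monotone and $L$-Lipschitz continuous on $H$, where $L>0$ need not be known.

Fix $\sigma,\rho\in(0,1)$, $\tau\in(0,2)$, $\gamma^1>0$ and sequences $\{\theta^k\},\{\varepsilon^k\}\subset(0,1)$ with

$$\theta^k\to0,\qquad \sum_k\theta^k=\infty,\qquad \varepsilon^k=o(\theta^k).$$

**Algorithm 1** (viscosity subgradient extragradient algorithm). Choose $g\colon H\to H$ and $u^0,u^1\in H$. For $k\ge1$, perform the following steps.

*Step 1.* Choose $\rho^k\in[0,\rho]$ with $\rho^k\|u^k-u^{k-1}\|\le\varepsilon^k$. Put $v^k=u^k+\rho^k(u^k-u^{k-1})$.

*Step 2.* Put $x^k=P_S(v^k-\gamma^kf(v^k))$ and

$$\gamma^{k+1}=\min\Big\{\gamma^k,\frac{\sigma\|v^k-x^k\|}{\|f(v^k)-f(x^k)\|}\Big\},$$

with $\gamma^{k+1}=\gamma^k$ if the denominator vanishes.

*Step 3.* Put $\kappa^k=v^k-x^k-\gamma^k(f(v^k)-f(x^k))$ and $\zeta^k=\langle v^k-x^k,\kappa^k\rangle/\|\kappa^k\|^2$, with $\zeta^k=0$ if $\kappa^k=0$. Put

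$$T^k=\{y:\langle v^k-\gamma^kf(v^k)-x^k,y-x^k\rangle\le0\},\qquad t^k=P_{T^k}(v^k-\tau\zeta^k\gamma^kf(x^k)).$$

*Step 4.* Put $u^{k+1}=\theta^kg(v^k)+(1-\theta^k)t^k$.

This is Algorithm 2 of [4] with a general map $g$ and two changes. The step size is tested at $v^k$ rather than $u^k$. Also, the algorithm does not stop when it meets a solution, since that solution may not be the desired one.

The first lemma is essentially the basic estimate of [3, 4].

**Lemma 2.** *Put $r_k=(\|v^k-x^k\|^2+\|v^k-t^k\|^2)^{1/2}$. There are $c\in(0,1]$ and $k_0$ such that*

$$\|t^k-p\|^2\le\|v^k-p\|^2-c\,r_k^2\qquad\forall p\in\mathrm{Sol}(S,f),\ k\ge k_0. \tag{6}$$

*If $v^{k_i}\rightharpoonup p$ and $r_{k_i}\to0$, then $p\in\mathrm{Sol}(S,f)$.*

*Proof.* The sequence $\{\gamma^k\}$ is nonincreasing and bounded below by $\min\{\gamma^1,\sigma/L\}$, so $\gamma^k/\gamma^{k+1}\to1$. Put $\bar\sigma=(1+\sigma)/2$ and omit the index $k$. For large $k$ we have $\gamma\|f(v)-f(x)\|\le\bar\sigma\|v-x\|$. Hence $\zeta\ge0$ and

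$$\zeta\|\kappa\|\ge\frac{1-\bar\sigma}{1+\bar\sigma}\|v-x\|. \tag{7}$$

Let $p$ be a solution. Since $p\in S\subset T$, the projection inequality gives

$$\|t-p\|^2\le\|v-p\|^2-\|v-t\|^2-2\tau\zeta\gamma\langle f(x),t-p\rangle.$$

By Lemma 1 and $t\in T$,

$$\gamma\langle f(x),t-p\rangle\ge\gamma\langle f(x),t-x\rangle\ge\langle\kappa,t-x\rangle=\zeta\|\kappa\|^2-\langle\kappa,v-t\rangle.$$

Therefore

$$\|t-p\|^2\le\|v-p\|^2-\|v-t-\tau\zeta\kappa\|^2-\tau(2-\tau)\zeta^2\|\kappa\|^2.$$

Together with (7) and $\|v-t\|\le\|v-t-\tau\zeta\kappa\|+\tau\zeta\|\kappa\|$, this proves (6).

For $y\in S$, monotonicity and the definition of $x$ give

$$\langle f(y),y-v\rangle\ge\langle f(v),y-v\rangle\ge-\|v-x\|\big(\|f(v)\|+\gamma^{-1}\operatorname{diam}S\big).$$

In the last assertion $x^{k_i}\rightharpoonup p$, so $p\in S$. Pass to the limit and apply Lemma 1. □

The next lemma shrinks a solution set without changing the operator values that a method has received. Let $N(\varphi)$ be the larger of $\sup\|\nabla\varphi\|$ and the Lipschitz constant of $\nabla\varphi$. Let $\Phi$ be the class of convex differentiable functions $\varphi\colon H\to[0,\infty)$ with $N(\varphi)<1$ whose zero set $Z(\varphi)$ belongs to $\mathcal K$. Thus $\frac12D_K\in\Phi$ for $K\in\mathcal K$. If $\varphi\in\Phi$ and $Z(\varphi)\subset S$, then $\mathrm{Sol}(S,\nabla\varphi)=Z(\varphi)$.

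**Lemma 3.** *Let $\varphi\in\Phi$, $\eta>0$, and let $C$ be a closed convex set meeting $Z(\varphi)$. Let $Q\subset H$ be such that $Q\setminus C$ is finite and disjoint from $Z(\varphi)$. Then there is $\psi\in\Phi$ with*

$$\psi\ge\varphi,\qquad Z(\psi)=Z(\varphi)\cap C,\qquad N(\psi-\varphi)\le\eta,\qquad \nabla\psi=\nabla\varphi\ \text{ on }Q.$$

*Proof.* Choose $\beta\in(0,1)$ with $\beta D_C\le\varphi$ on the finite set $Q\setminus C$. This inequality then holds on all of $Q$. For $\alpha\in(0,1)$, put

$$\psi=\varphi+\alpha\,\omega(\beta D_C-\varphi).$$

The function $(a,b)\mapsto a+\alpha\omega(b-a)$ is convex and nondecreasing in both variables, so $\psi$ is convex. It vanishes exactly where both $\varphi$ and $D_C$ vanish. Finally,

$$\nabla\psi-\nabla\varphi=\alpha\,\omega'(\beta D_C-\varphi)\,(\beta\nabla D_C-\nabla\varphi).$$

This is zero on $Q$, and $N(\psi-\varphi)\le6\alpha$. Take $\alpha$ small. □

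We call this operation *cutting by $C$*. It can be performed countably many times, with $\sum_n\eta_n<1-N(\varphi)$. The resulting functions increase, have a common zero by weak compactness, and have uniformly convergent gradients. Their limit therefore belongs to $\Phi$, and its zero set is the intersection of their zero sets. We use this in two ways.

* **During a run.** When a method asks for the value at $q^k$, we may first cut, with $Q=\{q^0,\dots,q^{k-1}\}$, and then return the current gradient at $q^k$. The gradient of the limit function reproduces every answer.
* **After a run.** We may cut with $Q$ equal to the set of all evaluation points. The method generates exactly the same points on the new problem.

**Theorem 1.** *Let $s$ be a stable rule on $\mathcal K$. The following statements are equivalent.*

(i) *For every closed ball $S$, some method on $S$ selects $s$ weakly.*

(ii) *The rule $s$ is consistent.*

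(iii) *There is a strictly pseudomonotone operator $G$ of type $(S)_+$, each value of which is either $\{0\}$ or a nonempty set of unit vectors, such that for every $K\in\mathcal K$ the point $s(K)$ is the unique $x\in K$ satisfying*

$$\exists\,\xi\in G(x):\qquad\langle\xi,y-x\rangle\ge0\quad\forall y\in K. \tag{8}$$

(iv) *There is a map $g\colon H\to H$, depending only on $s$, such that the sequences $\{u^k\}$, $\{v^k\}$ and $\{x^k\}$ of Algorithm 1 converge strongly to $s(\mathrm{Sol}(S,f))$ whenever (C1) and (C2) hold, for all starting points and all parameters as above.*

*In (iv), one may take any $g$ with $x-g(x)\in G(x)$ for all $x$.*

*Proof.* Algorithm 1 evaluates $f$ only at $v^k$ and $x^k$, so (iv) implies (i). The rest of the proof consists of six claims.

**Proof that (i) implies (ii).** Fix $K\in\mathcal K$ and put $z=s(K)$. Take a ball $S\supset K+B$ and a method on $S$ that selects $s$ weakly.

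*Claim 1. If $\Pi$ is a closed half-space with $z$ in its interior, then $s(K\cap\Pi)=z$.*

Fix a unit vector $e$. For $\lambda>a:=\langle e,z\rangle$, put

$$K_\lambda=\{x\in K:\langle e,x\rangle\le\lambda\},\qquad z_\lambda=s(K_\lambda).$$

If $a<\lambda<\mu$, the homothety with center $z$ and ratio $(\lambda-a)/(\mu-a)$ maps $K_\mu$ into $K_\lambda$. Hence $K_\lambda$, and therefore $z_\lambda$, is continuous on $(a,\infty)$. The set

$$U=\{\lambda>a:\langle e,z_\lambda\rangle<\lambda\}$$

is open, and $z_\lambda=z$ for large $\lambda$.

Fix $\lambda\in U$. We show that $\mu\mapsto z_\mu$ is constant on some interval $[\lambda,\mu_\infty]$ with $\mu_\infty>\lambda$. Choose $\mu_0>\lambda$ with $\langle e,z_\mu\rangle<\lambda$ for all $\mu\in[\lambda,\mu_0]$. Run the method, starting with the function $\frac12D_{K_{\mu_0}}$. Whenever the current zero set is $K_\mu$ and the new point $q^k$ lies in $K_\mu\setminus K_\lambda$, cut by

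$$\{x:\langle e,x\rangle\le\mu'\},\qquad \mu'=\tfrac12(\lambda+\langle e,q^k\rangle),$$

before answering. Every answered point then lies either in $K_\lambda$ or outside the current zero set, so Lemma 3 always applies.

The limit function $\varphi$ has zero set $K_{\mu_\infty}$ for some $\mu_\infty\in[\lambda,\mu_0]$. Thus $q^k\rightharpoonup z_{\mu_\infty}$, and $\langle e,q^k\rangle<\lambda$ for large $k$. It follows that only finitely many cuts were made, so $\mu_\infty>\lambda$.

Let $\nu\in[\lambda,\mu_\infty]$. Only finitely many evaluation points satisfy $\langle e,q^k\rangle>\nu$, and none of these lies in $Z(\varphi)$. We may therefore cut by $\{x:\langle e,x\rangle\le\nu\}$ after the run. The weak limit is unchanged, so $z_\nu=z_{\mu_\infty}$.

A continuous function that is locally constant to the right of each point of an interval is constant there. Hence $z_\lambda=z$ on the unbounded component $(b,\infty)$ of $U$. If $b>a$, continuity gives $z_b=z$, so $b\in U$, which is impossible. Thus $b=a$, proving the claim.

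*Claim 2. We have $z\succeq y$ for every $y\in K$.*

Strict separation and the Lindelöf property give the following fact. If a segment $J$ lies in a separable closed convex set $E$, then

$$J=E\cap\bigcap_n\Pi_n \tag{9}$$

for countably many closed half-spaces $\Pi_n$ containing $J$ in their interiors.

If $K$ is finite-dimensional, apply (9) with $E=K$ and $J=[z,y]$. By compactness, the finite intersections converge to $J$ in $d_H$. Claim 1, which holds for every member of $\mathcal K$, shows that each of them selects $z$. Stability gives $s(J)=z$.

If $K$ is infinite-dimensional, there is a unit vector $e\perp y-z$ such that $\langle e,\cdot-z\rangle$ takes both signs on $K$. As $\eta\downarrow0$, the sets $\{x\in K:|\langle e,x-z\rangle|\le\eta\}$ converge in $d_H$ to

$$K^*=\{x\in K:\langle e,x-z\rangle=0\}.$$

Indeed, moving a point of such a set toward a fixed point of $K$ on the other side reaches $K^*$ within distance $O(\eta)$. Claim 1 and stability give $s(K^*)=z$.

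Fix $\eta\in(0,1)$. Run the method, starting with a function whose zero set is $K^*+[0,\eta]e$. Before answering at $q^k$, replace the current interval by a nondegenerate closed subinterval $I'$ that is at most half as long and omits $\langle e,q^k-z\rangle$. This is a cut by the slab $\{x:\langle e,x-z\rangle\in I'\}$. Lemma 3 applies because no answered point lies in the current zero set.

The limit function has zero set $K^*+te$ for some $t\in[0,\eta]$. This set contains no evaluation point, and $q^k\rightharpoonup z':=s(K^*+te)$.

Put $J=[z',y+te]\subset K^*+te$. Let $E$ be the closed linear span of $J$ and the evaluation points, and choose $\Pi_n$ as in (9). Each of the sets $E,\Pi_1,\Pi_2,\dots$ omits only finitely many evaluation points. Cutting by all of them after the run gives $s(J)=z'$. As $\eta\downarrow0$, stability gives first $z'\to z$ and then $s([z,y])=z$. This proves the claim.

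Now suppose that $z\in K'\subset K$. Claim 2 for $K$ and for $K'$ gives $z\succeq s(K')$ and $s(K')\succeq z$. By (4), $s(K')=z$.

**Proof that (ii) implies (iii).** For $x\in H$, let $W(x)=\{y\in H:x\not\succeq y\}$. This set is open and does not contain $x$.

*Claim 3. The set $W(x)$ is convex and is a union of open rays issuing from $x$.*

We first prove that

$$x\succeq y\quad\Longrightarrow\quad x\succeq x+\lambda(y-x)\quad\forall\lambda\ge0. \tag{10}$$

For $\lambda\le1$, this follows from consistency. For $\lambda\ge1$ and $y\ne x$, the point $s([x,x+\lambda(y-x)])$ is continuous in $\lambda$ and equals $x$ at $\lambda=1$. By consistency it never lies in $(x,y]$, so it remains at $x$. This proves (10) and the statement about rays.

Next,

$$w\succeq y,\quad x\in[w,y]\quad\Longrightarrow\quad x\succeq y. \tag{11}$$

To see this, suppose that $p=s([x,y])\ne x$. Then $p\succeq x$, and (10) gives both $p\succeq w$ and $w\succeq p$. Thus $p=w$. Since $x\in[w,p]$, this is a contradiction.

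Suppose now that $a,b\in W(x)$ and that $x\succeq m$ for some $m$ strictly between $a$ and $b$. Applying (11) with $w=s([a,b])$ shows that $x\notin[a,b]$. By (10), $a$ and $b$ are not on one ray from $x$. Hence $x,a,b$ are affinely independent.

Deform $\operatorname{conv}\{x,a,m\}$ into $\operatorname{conv}\{x,a,b\}$, and then into $\operatorname{conv}\{x,m,b\}$, moving one vertex at a time along $[a,b]$. Every triangle $\Delta$ on this path contains $[x,m]$ and at least one of $a,b$. If $s(\Delta)\in[x,m]$, consistency gives $s(\Delta)=x$. Then $x\succeq a$ or $x\succeq b$, which is false.

Thus $s(\Delta)$ never meets the line through $x$ and $m$. However, it moves continuously in the plane of the triangles, starting on the side of $a$ and ending on the side of $b$. This contradiction proves the claim.

Define $G(x)=\{0\}$ if $W(x)=\emptyset$. Otherwise, put

$$G(x)=\{\xi:\|\xi\|=1,\ \langle\xi,y-x\rangle<0\ \ \forall y\in W(x)\}.$$

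In both cases,

$$\xi\in G(x),\quad\langle\xi,y-x\rangle\ge0\quad\Longrightarrow\quad x\succeq y. \tag{12}$$

By (4) and (12), $G$ is strictly pseudomonotone. By (5) and (12), every solution of (8) equals $s(K)$.

Conversely, let $x=s(K)$. If $W(x)$ is empty, then (8) is trivial. Otherwise, $W(x)$ is an open convex set disjoint from $K$. There are then a unit vector $\xi$ and a number $\alpha$ with

$$\langle\xi,w\rangle<\alpha\le\langle\xi,y\rangle\qquad\forall w\in W(x),\ y\in K.$$

Since $x\in K\cap\overline{W(x)}$, we have $\alpha=\langle\xi,x\rangle$, and (8) follows. Taking $K=\{x\}$ shows that $G(x)\ne\emptyset$ for every $x$.

*Claim 4. The operator $G$ is of type $(S)_+$.*

Let $x_k,\xi_k,x$ be as in Definition 3, and place the origin at $x$. It suffices to extract a norm convergent subsequence from every subsequence. We may assume that $\xi_k\rightharpoonup\xi$.

Let $y_k$ be the orthogonal projection of $x_k$ onto $\xi^\perp$. Then $\|x_k-y_k\|\to0$ and $y_k\rightharpoonup0$. For fixed $j$, both $\langle\xi_k,y_j\rangle$ and $\langle\xi_j,y_k\rangle$ tend to zero. After a further extraction,

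$$|\langle\xi_k,y_j\rangle|\le1/\max\{j,k\}\qquad(j\ne k).$$

Put $K=\overline{\operatorname{conv}}\{y_j:j\ge1\}$ and

$$\eta_k=\|x_k-y_k\|+1/k+\max\{0,\langle\xi_k,x_k\rangle\}.$$

Then $\eta_k\to0$, and $\langle\xi_k,y-x_k\rangle\ge-\eta_k$ for all $y\in K$. Since $\|\xi_k\|\in\{0,1\}$, the point $x_k$ solves (8) on

$$K_k=\overline{\operatorname{conv}}\big(\{x_k\}\cup(K+\eta_k\xi_k)\big).$$

Hence $x_k=s(K_k)$. As $d_H(K_k,K)\le\eta_k$, stability gives $x_k\to s(K)$. This proves the claim and (iii).

**Proof that (iii) implies (iv).** Applying (iii) to segments gives (12). Choose $g$ with $x-g(x)\in G(x)$ for all $x$, and put

$$\Gamma=\mathrm{Sol}(S,f),\qquad z=s(\Gamma),\qquad\xi^k=v^k-g(v^k).$$

Then $z\succeq p$ for all $p\in\Gamma$.

*Claim 5. The iterates are bounded. Moreover, uniformly for $p\in\Gamma$,*

$$\|u^{k+1}-p\|^2\le\|u^k-p\|^2-\tfrac c4r_k^2-2\theta^k\langle\xi^k,v^k-p\rangle+o(\theta^k), \tag{13}$$

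*and*

$$\|u^{k+1}-z\|^2\le\|u^k-z\|^2+o(\theta^k). \tag{14}$$

Write $u^{k+1}=w^k-\theta^k\xi^k$, where $w^k=\theta^kv^k+(1-\theta^k)t^k$. For large $k$, (6) gives

$$\|w^k-p\|^2\le\|v^k-p\|^2-\tfrac c2r_k^2. \tag{15}$$

If $\|v^k-z\|\ge2\operatorname{diam}S$, then $r_k\ge\|v^k-z\|/2$. Consequently,

$$\|u^{k+1}-z\|\le\max\big\{2\operatorname{diam}S,\ \sqrt{1-c/8}\,(\|u^k-z\|+1)\big\}+1,$$

which proves boundedness. To obtain (13), expand $\|w^k-\theta^k\xi^k-p\|^2$ and use (15) together with

$$\|w^k-v^k\|\le r_k,\qquad 2\theta^kr_k\le\tfrac c4r_k^2+\tfrac4c(\theta^k)^2,\qquad\|v^k-u^k\|=o(\theta^k).$$

If (14) fails, then by (13) there are $\eta>0$ and a subsequence on which

$$\tfrac c4r_k^2+2\theta^k\langle\xi^k,v^k-z\rangle\le-2\eta\theta^k.$$

Along it, $r_k\to0$ and $\langle\xi^k,z-v^k\rangle\ge\eta$. In particular, $\|v^k-z\|\ge\eta$, and $v^k\succeq y$ for all $y\in z+\eta B$. By Lemma 2, we may assume that $v^k\rightharpoonup p\in\Gamma$.

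By stability, there is $\delta>0$ such that $z'=s(\Gamma+\delta B)$ satisfies $\|z'-z\|<\eta$. By (8), some $\xi'\in G(z')$ satisfies $\langle\xi',p-z'\rangle\ge\delta\|\xi'\|$. Hence $\langle\xi',v^k-z'\rangle\ge0$ far along the subsequence, so $z'\succeq v^k$. Since also $v^k\succeq z'$, we get $v^k=z'$. This contradicts $\|v^k-z\|\ge\eta$ and proves (14).

*Claim 6. We have $u^k\to z$.*

Suppose that $b=\limsup_k\|u^k-z\|>0$. Call a sequence of indices $m_i\to\infty$ *extremal* if $\|u^{m_i}-z\|\to b$. Let $\Omega$ be the set of weak limits of $u^{m_i}$ along extremal sequences. The iterates lie in a ball of a separable subspace, which is weakly compact and weakly metrizable. Hence $\Omega$ is nonempty and weakly compact.

For an extremal sequence, (13) with $p=z$ and $k=m_i-1$ gives $r_{m_i-1}\to0$. Then $u^{m_i}-v^{m_i-1}\to0$, and Lemma 2 yields $\Omega\subset\Gamma$.

Choose $p\in\Omega$ nearest to $z$. Put $\hat p=p$ if $\|p-z\|<b$, and $\hat p=z$ if $\|p-z\|=b$. We assert that there is $\eta>0$ such that

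$$\liminf_i\langle\xi^{m_i},v^{m_i}-\hat p\rangle\ge\eta \tag{16}$$

for every extremal sequence with $u^{m_i}\rightharpoonup p'$ and $\|p'-p\|\le\eta$.

Otherwise, a diagonal extraction gives an extremal sequence with $v^{m_i}\rightharpoonup p$ and $\limsup_i\langle\xi^{m_i},v^{m_i}-\hat p\rangle\le0$. If $\|p-z\|<b$, condition $(S)_+$ gives $v^{m_i}\to p$, so $\|p-z\|=b$, a contradiction. If $\|p-z\|=b$, weak convergence and convergence of the distances to $z$ give $v^{m_i}\to p$. By (12),

$$v^{m_i}\succeq z+\max\{0,\langle\xi^{m_i},v^{m_i}-z\rangle\}\,\xi^{m_i}.$$

The right side tends to $z$, so $p\succeq z$. Thus $p=z$ and $b=0$, again a contradiction. This proves (16).

Fix an extremal sequence with $u^{k_i}\rightharpoonup p$. Let $M$ bound $\|v^k-y\|$ for all $k$ and $y\in\Gamma$, and choose $h>0$ with $2Mh\le\eta^2/4$. For large $i$, let $l_i$ be the largest index with $\sum_{k=l_i}^{k_i-1}\theta^k\ge h$. Then $l_i\to\infty$, and these sums tend to $h$.

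By (14), every sequence $m_i\in[l_i,k_i]$ is extremal. Suppose that $u^{m_i}\rightharpoonup p'$ along a subsequence. Then $p'\in\Omega$, and the choice of $p$ gives

$$\begin{aligned}\lim_i\big(\|u^{k_i}-p'\|^2-\|u^{m_i}-p'\|^2\big)&=2\langle p'-p,p'-z\rangle\\&=\|p'-p\|^2+\|p'-z\|^2-\|p-z\|^2\ \ge\ \|p'-p\|^2.\end{aligned}$$

Summing (13) with the solution $p'$, we obtain

$$\|p'-p\|^2\le\limsup_i\Big(-2\sum_{k=m_i}^{k_i-1}\theta^k\langle\xi^k,v^k-p'\rangle\Big)\le2Mh\le\frac{\eta^2}4. \tag{17}$$

Since the indices $m_i$ were arbitrary, (16) implies

$$\liminf_i\ \min_{l_i\le k\le k_i}\langle\xi^k,v^k-\hat p\rangle\ge\eta. \tag{18}$$

*Case 1: $\hat p=p$.* Take $m_i=l_i$ in (17). By (18) and $\|p'-p\|\le\eta/2$, the upper limit in (17) is at most $-h\eta<0$. This is impossible.

*Case 2: $\hat p=z$.* Sum (13) from $l_i$ to $k_i-1$ with the solution $z$. By (18), $b^2\le b^2-2h\eta$, which is also impossible.

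Hence $u^k\to z$ and $v^k\to z$. Now (13) gives $r_k\to0$, so $x^k\to z$. □

**Remark 1.** The operator $G$ cannot always be single-valued. In $\mathbb R^2$, minimizing $\|x\|_1+\|x\|^2$ defines a stable consistent rule. It selects $x=(1,0)$ from the two unit half-discs centered at $x$ with inner normals $(3,1)$ and $(3,-1)$. A single vector satisfying (8) for both sets must be zero. Then $x$ would also be selected from $[0,x]$, which is false. In particular, Theorem 1 covers rules that are not of the form (3).

Theorem 1 also shows that no method in the sense of Definition 2 can always converge to a stable "center" of the solution set.

**Corollary 1.** *Let $\dim H\ge2$, and let $s$ be a stable rule with $s(K+y)=s(K)+y$ for all $K$ and $y$. Then there is a ball on which no method selects $s$ weakly. This applies to the Chebyshev center and, in finite dimensions, to the Steiner point.*

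*Proof.* Otherwise, (iii) holds. Take $\xi\in G(0)$ and $y\ne0$ orthogonal to $\xi$. By (12), $0\succeq y$ and $0\succeq-y$. Translating the second relation gives $y\succeq0$, contrary to (4). □

We now drop stability and allow the limit to depend on more than the solution set. A *goal* on $S$ is a map $\Sigma$ assigning to each $K\in\mathcal K(S)$ a set $\Sigma(K)\subset K$ of acceptable points.

At step $k\ge0$, a *finite-precision method* uses its previous answers to determine an output $y^k$, an evaluation point $q^k$ and a tolerance $\delta^k>0$. It then receives an answer $a^k$ with $\|a^k-f(q^k)\|\le\delta^k$. It *attains* $\Sigma$ if $y^k$ converges strongly to a point of $\Sigma(\mathrm{Sol}(S,f))$ for every $f$ satisfying (C2) and all such answers. It is *iterative* if $y^k=q^k$ for all $k$.

The following scheme is an outer approximation method in the spirit of [10], with a general rule $\chi$ in place of the minimization of a convex function.

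**Algorithm 2** (cutting algorithm). Put $C^0=S$ and $\eta^k=1/(k+1)$. Fix a sequence $\{\gamma^k\}\subset(0,1]$ that takes each value $1/n$ infinitely often.

*Step 1.* Put $u^k=\chi(C^k)$ and obtain $a^k$ with $\|a^k-f(u^k)\|\le\eta^k$.

*Step 2.* Put $x^k=P_S(u^k-\gamma^ka^k)$ and obtain $b^k$ with $\|b^k-f(x^k)\|\le\eta^k$.

*Step 3.* Put $C^{k+1}=\{y\in C^k:\langle b^k,y-x^k\rangle\le\eta^k\operatorname{diam}S\}$.

**Theorem 2.** *Let $H$ be separable, let $S\in\mathcal K$, and let $\Sigma$ be a goal on $S$.*

(a) *Some finite-precision method attains $\Sigma$ if and only if there is a rule $\chi$ on $\mathcal K(S)$ that is continuous from above and satisfies $\chi(K)\in\Sigma(K)$ for all $K$.*

(b) *Some iterative finite-precision method attains $\Sigma$ if and only if there is a rule $\chi$ on $\mathcal K(S)$ that is continuous from above and satisfies, for all $K,C\in\mathcal K(S)$,*

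$$\chi(C)\in K\subset C\quad\Longrightarrow\quad\chi(C)\in\Sigma(K). \tag{19}$$

*In particular, a single-valued rule is attained by an iterative finite-precision method if and only if it is consistent and continuous from above.*

*Proof.* The last statement is (b) with $\Sigma(K)=\{s(K)\}$. We prove (a) and (b) in three claims, and may assume $H\ne\{0\}$.

*Claim 1. The conditions are sufficient.*

For (b), use Algorithm 2. By Lemma 1, every $C^k$ contains $\Gamma=\mathrm{Sol}(S,f)$. Hence $C^k\downarrow C\supset\Gamma$ and $u^k\to u:=\chi(C)$.

Fix $\gamma=1/n<1/L$. Along the indices with $\gamma^k=\gamma$, we have $x^k\to x:=P_S(u-\gamma f(u))$. Since $u\in C^{k+1}$ for every $k$,

$$0\ge\langle f(x),u-x\rangle\ge\langle f(u),u-x\rangle-L\|u-x\|^2\ge(\gamma^{-1}-L)\|u-x\|^2.$$

Thus $u=x$, so $u\in\Gamma$, and (19) gives $u\in\Sigma(\Gamma)$. Also $\|x^k-u\|\le\|u^k-u\|+\|a^k-f(u)\|\to0$. All evaluation points therefore converge to $u$.

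For (a), replace the points $x^k$ in Step 2 by a fixed sequence whose every tail is dense in $S$. Lemma 1 then gives $C^k\downarrow\Gamma$, so the outputs $\chi(C^k)$ converge to $\chi(\Gamma)$. This proves the claim.

For necessity, fix a method attaining $\Sigma$. Enumerate the half-spaces $\Pi_j=\{x:\langle e_j,x\rangle\le c_j\}$ whose normals belong to a countable dense subset of $H\setminus\{0\}$ and whose right sides are rational. Put

$$I(K)=\{j:\max_{x\in K}\langle e_j,x\rangle<c_j\}.$$

Boundedness and separation give $K=\bigcap_{j\in I(K)}\Pi_j$. Weak compactness gives

$$K_n\downarrow K\quad\Longrightarrow\quad I(K_n)\text{ increases to }I(K). \tag{20}$$

Given an infinite word $(j_1,j_2,\dots)$ of indices, answer the method recursively by

$$a^n=\sum_{i=1}^n\beta_i\nabla D_{\Pi_{j_i}}(q^n),\qquad\beta_i=2^{-i-1}\min\{1,\delta^0,\dots,\delta^{i-1}\}.$$

The output $y^n$ is determined by the finite word $w=(j_1,\dots,j_n)$. Denote it by $y(w)$.

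*Claim 2. If $C=S\cap\bigcap_i\Pi_{j_i}$ is nonempty, the outputs converge to some $z\in\Sigma(C)$. If the method is iterative, then also $z\in\Sigma(K)$ for every $K\in\mathcal K(S)$ with $z\in K\subset C$.*

The operator $f=\sum_i\beta_i\nabla D_{\Pi_{j_i}}$ is the Lipschitz gradient of a nonnegative convex function whose zero set in $S$ is $C$. Hence $\mathrm{Sol}(S,f)=C$. Moreover, $\|a^n-f(q^n)\|\le\delta^n/2$. This proves the first assertion.

For the second, $q^n\to z\in K$, so only finitely many indices $n$ satisfy $q^n\notin K+m^{-1}B$. Thus

$$\beta'_m=2^{-m-1}\min\big(\{1\}\cup\{\delta^n:q^n\notin K+m^{-1}B\}\big)>0.$$

Adding $\sum_{m\ge1}\beta'_m\nabla D_{K+m^{-1}B}$ to $f$ makes the solution set equal to $K$. It changes $f(q^n)$ by at most $\delta^n/2$, so the same answers remain admissible. Hence $z\in\Sigma(K)$.

*Claim 3. To each $K\in\mathcal K(S)$ one can assign an infinite word with $C=K$ so that the limit $\chi(K)$ of the outputs is continuous from above.*

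Call a word a *$K$-word* if all its letters belong to $I(K)$. A finite $K$-word $w$ is *$(K,\epsilon)$-locking* if $\|y(w')-y(w)\|\le\epsilon$ for every finite $K$-word $w'$ extending $w$. Every finite $K$-word has a $(K,\epsilon)$-locking extension. Otherwise, successive extensions would give an infinite $K$-word whose outputs are not Cauchy, contrary to Claim 2.

Fix an enumeration of all finite words, and let $w_0(K)$ be empty. Let $w_m(K)$ be the first $(K,1/m)$-locking word that properly extends $w_{m-1}(K)$ and contains every letter of $I(K)\cap\{1,\dots,m\}$. These words define an infinite word with $C=K$. The limit $\chi(K)$ of its outputs satisfies

$$\|\chi(K)-y(w_m(K))\|\le1/m. \tag{21}$$

Let $K_n\downarrow K$, and fix $w$ and $m$. If $w$ is $(K,1/m)$-locking, then by (20) it is $(K_n,1/m)$-locking for large $n$. If it is not, then either it is not a $K$-word or some finite $K$-word extending it violates the bound. In both cases, (20) shows that it is not $(K_n,1/m)$-locking for large $n$.

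Also, $I(K_n)\cap\{1,\dots,m\}$ eventually equals $I(K)\cap\{1,\dots,m\}$, and only finitely many words precede $w_m(K)$. Induction on $m$ therefore gives $w_m(K_n)=w_m(K)$ for large $n$. By (21),

$$\limsup_n\|\chi(K_n)-\chi(K)\|\le2/m.$$

Letting $m\to\infty$ proves the claim. By Claim 2, $\chi$ has the properties required in (a) and, for an iterative method, in (b). □

**Corollary 2.** *No finite-precision method, iterative or not, attains either of the following goals on $S=2B$:*

(i) *a solution of least $\ell^1$ norm, when $H=\mathbb R^2$;*

(ii) *the viscosity solution $u=P_{\mathrm{Sol}(S,f)}g(u)$, when $H=\ell^2$ and $g$ is a certain linear map with $\|g(x)-g(y)\|<\|x-y\|$ for $x\ne y$.*

*Proof.* In each case we give a divergent sequence $\{p_j\}_{j\ge1}$ in $S$ such that $p_n$ is the only acceptable point of $K_n=\overline{\operatorname{conv}}\{p_j:j\ge n\}$. Theorem 2(a) then applies.

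For (i), take $p_j=(1-2^{-j},0)$ for even $j$ and $p_j=(0,1-2^{-j})$ for odd $j$.

For (ii), let $e_0,e_1,\dots$ be the standard basis. Put $g=I-A$, where $Ae_0=e_0$ and $Ae_j=2^{-j-2}e_j$ for $j\ge1$. Since $A$ is strictly monotone, $x=P_Kg(x)$ has exactly one solution for each $K\in\mathcal K$. Take $p_j=(1-2^{-j})e_0+e_j$. For $j>n$,

$$\langle Ap_n,p_j-p_n\rangle=(1-2^{-n})(2^{-n}-2^{-j})-2^{-n-2}\ge0.$$

Hence $p_n=P_{K_n}g(p_n)$. □

**Remark 2.** In Theorem 1, it is essential that the evaluation points themselves converge. In finite dimensions, every stable rule is continuous from above. By Theorem 2(a), such a rule is attained by a method that keeps sampling all of $S$, even if the rule is not consistent.
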